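# A Composition Law for Tensor Recovery with Arbitrary Mode Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modes of a tensor may be sparse, smooth, autoregressive or constrained in other ways, and the sample size needed for efficient recovery has been worked out one configuration at a time. For rank-one signals we give one formula for all configurations. Each factor lies in an arbitrary closed symmetric cone, which need not be convex. The cone of mode $j$ is summarized by a curve $\Gamma_j(d)$, defined through the estimation of a single vector in Gaussian noise. The threshold for an order-$k$ tensor is the maximum of $d^{1-k}\prod_j\Gamma_j(d)$ over an explicit range of $d$, up to powers of a degree parameter $D$ and of a logarithm. Below it, every estimator of degree $D$ fails, in denoising and in completion. Above it, an algorithm assembled from single-mode routines succeeds under second-moment conditions alone. The lower bound extends to arbitrary independent priors on the factors. Specializations give explicit thresholds for sparse, graph-smooth and autoregressive modes, including overlapping structures on one mode.

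## 1 Introduction

Different axes of a data array usually carry different kinds of regularity. Huang, Chen, Yao and Yang (2026) formalize this as tensor recovery with heterogeneous mode structures. They combine local smoothing with low-rank, group-sparse, graph and autoregressive penalties, and prove error bounds for the resulting convex estimator. Their experiments show large gains under undersampling, but their theory does not say how large such gains can be. This raises a general question: if each mode is understood separately, is the cost of recovering the tensor determined?

Computation is essential to this question. A rank-one tensor of order $k$ and side $n$ has $O(n)$ parameters, yet known efficient methods need an effective sample size near $n^{k/2}$ (Montanari and Richard, 2014; Barak and Moitra, 2016; Zhang and Xia, 2018). Sparsity changes this threshold (Choo and d'Orsi, 2021), as do informative weight vectors (Yu and Xi, 2022) and known subspaces (Li and Ng, 2026). State evolution describes message passing for several families of priors (Lesieur et al., 2017; Luneau and Macris, 2020), but message passing misses the threshold $n^{k/2}$ when $k\ge3$.

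The standard evidence that an estimation problem is hard is a lower bound for low-degree polynomials (Schramm and Wein, 2022). For tensors, such bounds are known for the spherical prior (Kunisky, Moore and Wein, 2024) and for priors with independent coordinates (Fu and Sohn, 2026). Tsirkas, Wang and Zadik (2026) give a criterion for priors with nonnegative low-order cumulants. For matrices with independent signal coordinates, Montanari and Wein (2025) show that constant-degree polynomials cannot beat state evolution. Several of these results are finer than ours in their own models, but each relies on special properties of the prior.

We answer the question for rank-one tensors without restricting the mode structures. There are three contributions. First, we prove a low-degree lower bound stated entirely in terms of the $k$ vector problems. Its proof simulates a tensor estimator from $k$ noisy vectors and computes no cumulants. Second, we give an algorithm that attains the same bound. Its main new step turns single-mode tests into a preconditioner for power iteration. Third, we derive hardness criteria from classical testing radii and for arbitrary priors, and evaluate the threshold for the penalized structures of Huang et al. (2026).

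Section 2 defines the model and the curves. Section 3 gives the algorithm, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Arbitrary-Mode Model and Single-Mode Curves

Fix $k\ge2$ and a degree $D\ge1$. All norms are Euclidean or Frobenius, $\bar x=x/\|x\|$, and $Z$ is a standard Gaussian array. Positive constants $c_k,C_k$ depend only on $k$.

For each mode, let $\mathcal C_j\ne\{0\}$ be any nonempty closed subset of $\mathbb R^{n_j}$ that is invariant under multiplication by real scalars. Put $K_j=\{x\in\mathcal C_j:1\le\|x\|\le2\}$ and $N=\prod_jn_j$. The target is
$$\mathcal M^*=x_1\otimes\cdots\otimes x_k,\qquad x_j\in K_j .$$

### 2.1 Observations

**Assumption 1.** We observe independent tensors $\mathcal B_1,\dots,\mathcal B_m$ with mean $\mathcal M^*$ and covariance at most $\sigma^2I$, where $\sigma\ge1$ is known.

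The effective sample size is $\nu=m/\sigma^2$. We assume $\nu\ge1$ and write $\ell=\lceil\log_2(2N\nu)\rceil$.

In trace regression, $y_i=\langle\mathcal X_i,\mathcal M^*\rangle+\varepsilon_i$ with a known population design operator $\mathscr S$, and one takes $\mathcal B_i=y_i\mathscr S^{-1}(\mathcal X_i)$. The lower bounds concern two experiments that satisfy Assumption 1.

*(W) Denoising.* Here $\mathcal B_i=\mathcal M^*+\sigma Z_i$, with sufficient statistic $\mathcal Y=\mathcal M^*+Z/\sqrt\nu$. A degree-$D$ estimator is a polynomial of degree at most $D$ in $\mathcal Y$.

*(C) Uniform completion.* Let $B$ bound the entries of all admissible targets. We observe uniform positions $\xi_i$ and responses $y_i\in\{\pm2B\}$ with conditional mean $\mathcal M^*_{\xi_i}$, so that $\sigma^2=4NB^2$. A degree-$D$ estimator is a sum of arbitrary functions of at most $D$ observations each. Incoherence, which makes $\sigma$ bounded, can be included in the cones.

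### 2.2 Single-mode curves

Consider the vector problem $Y=x+Z/\sqrt\gamma$ with $x\in K_j$, and call $\gamma$ its precision. Define
$$\alpha_j(\gamma)=\sup_g\ \inf_{x\in K_j}\frac{\mathbb E\|g(Y)\bar x\|^2}{\mathbb E\|g(Y)\|^2}.\tag{2.1}$$
Here $g$ ranges over nonzero matrix-valued polynomials of degree at most $D$, with $n_j$ columns and any number of rows. Each row is a guess of the direction of $x$, so $\alpha_j$ is a best attainable squared cosine.

For a *level* $d\ge1$, set
$$\Gamma_j(d)=\inf\{\gamma:\gamma\,\alpha_j(\gamma)\ge d\},\tag{2.2}$$
$$A_j(d)=\frac d{\Gamma_j(d)},\qquad \Lambda(d)=\frac{\prod_j\Gamma_j(d)}{d^{k-1}}.\tag{2.3}$$
The level is the signal-to-noise ratio with which an independent copy of $Y$ would confirm the guess. Lemma S.1 shows that $\Gamma_j$ and $A_j$ are continuous and nondecreasing, and that
$$d\le\Gamma_j(d)\le d+\sqrt{n_jd}.\tag{2.4}$$

To interpret $\Lambda$, suppose each mode $l$ has been estimated with squared cosine $A_l(d)$. Contracting the data along all modes but $j$ leaves a vector problem of precision
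$$\nu\prod_{l\ne j}A_l(d)=\frac{\nu}{\Lambda(d)}\,\Gamma_j(d).\tag{2.5}$$
Contraction should therefore carry all modes past level $d$ when $\nu\gg\Lambda(d)$, as in state evolution. Two things remain to be shown: that this process can be started at level one, and that no low-degree estimator can jump a level at which it stalls.

## 3 Level-Doubling Algorithm

A *density matrix* is a positive semidefinite matrix $\rho$ of trace one. Its *overlap* with $x$ is $\bar x^\top\rho\bar x$. To *draw from* $\rho$ is to normalize a sample from $N(0,\rho)$. For a symmetric tensor $P$, the notation $P[x^t]$ means that $x$ is inserted in $t$ slots.

The algorithm uses each mode only through a test and a denoiser. We state the requirement for general curves, so that any available routine can be used.

**Assumption 2.** The curves $\Gamma_j$ are nondecreasing, with $\Gamma_j(d)\ge d$ and $\Gamma_j(2d)\le2\Gamma_j(d)$. For some $\kappa\ge1$ and $r\ge2$, each mode has the following.

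(a) A symmetric tensor $P_j$ of order $r_j\in\{1,\dots,r\}$ and norm one, with $|P_j[\bar x^{r_j}]|\ge\{\kappa\Gamma_j(1)\}^{-r_j/2}$ on $K_j$.

(b) For each $d\ge1$ and $\delta\in(0,1/2)$, a routine that maps at most $\kappa/\delta$ vectors to a density matrix. If the vectors are independent with common mean $x\in K_j$ and covariance at most $\delta I/\{\kappa\Gamma_j(d)\}$, the overlap is at least $A_j(d)/\kappa$ with probability at least $1-\delta$.

Theorem 2 shows that the curves (2.2) always satisfy this assumption.

Set $\delta=c_k/\ell$ and split the data into $R=2r^k+\ell+\ell\lceil\kappa/\delta\rceil$ batches. Each batch mean has covariance at most $I/\nu_0$, where $\nu_0=\nu/(2R)$. A *fresh mean* is a batch mean not used in an earlier step. Parallel computations share their fresh means.

### 3.1 Preconditioned initialization

Fix $t=(t_1,\dots,t_k)$ with $1\le t_j\le r_j$, and let $\bar t=2\prod_jt_j$. Let $Q_j$ be the $\bar t$-linear form given by the product of $\bar t/(2t_j)$ copies, on separate slots, of
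$$(z_1,\dots,z_{2t_j})\mapsto\big\langle P_j[z_1,\dots,z_{t_j}],\,P_j[z_{t_j+1},\dots,z_{2t_j}]\big\rangle .$$
Then $Q=Q_1\otimes\cdots\otimes Q_k$ is a $\bar t$-linear form on order-$k$ tensors. Inserting fresh means in all slots but the first gives the tensor
$$\mathcal G=Q[\,\cdot\,,\mathcal Y_2,\dots,\mathcal Y_{\bar t}].\tag{3.1}$$

Writing $(j)$ for the mode-$j$ unfolding, one power step is
$$u\leftarrow v/\|v\|,\qquad v=\mathcal G_{(j)}\big(\mathcal Y_{(j)}^\top u+Z/\sqrt{\nu_0}\big),\tag{3.2}$$
with a fresh mean $\mathcal Y$ and new Gaussian noise $Z$. This is a noisy power method (cf. Hardt and Price, 2014), in which $\mathcal G$ carries the structure of all modes.

### 3.2 Mode-wise updates

Later steps contract and denoise. The scale of a contracted vector is unknown, so we try every $b$ in $\mathbb B=\{2^{-\ell},2^{-\ell+1},\dots,2^k\}$.

**Algorithm 1** (target level $d$).

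1. For each $t$, form (3.1). For each $j$, draw $u$ from $I/n_j$ and apply (3.2) $\ell$ times. Let $\rho_j$ be the average of $uu^\top$ over $t$.
2. For $i=1,\dots,\lceil\log_2d\rceil$:
   - Draw $u_l$ from $\rho_l$ for every $l$.
   - For each $j$, contract $\lceil\kappa/\delta\rceil$ fresh means with the vectors $u_l$, $l\ne j$.
   - For each $b\in\mathbb B$, divide the results by $b$ and apply the mode-$j$ routine at level $\min(2^i,d)$.
   - Replace $\rho_j$ by the average of these outputs over $b$.
3. Return a draw $u_j$ from each $\rho_j$.

## 4 Recovery Guarantees

### 4.1 General recovery bounds

The first result says that a level with $\Lambda(d)\gg\nu$ cannot be passed.

**Theorem 1.** *Let $d\ge1$ and $\nu\le c_kD^{-(k+1)}\Lambda(d)$. There is a product prior on $K_1\times\cdots\times K_k$ under which every degree-$D$ estimator $f$, in (W) or (C), satisfies*
$$\mathbb E\|f-\mathcal M^*\|^2\ge\mathbb E\|\mathcal M^*\|^2-8^k\prod_jA_j(d).$$
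*In (W), every matrix polynomial $g$ of degree at most $D$ with $n_j$ columns also satisfies*
$$\mathbb E\|g(\mathcal Y)x_j\|^2\le22A_j(d)\,\mathbb E\|g(\mathcal Y)\|^2 .$$

The second says that every level before the first such barrier is reached.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $L=(\kappa r\ell)^{C_k}$. If $\nu\ge L\sup_{1\le d'\le d}\Lambda(d')$, then with probability at least $0.99$ Algorithm 1 returns unit vectors with*
$$\langle u_j,\bar x_j\rangle^2\ge A_j(d)/L\qquad\text{for all }j.$$
*For arbitrary cones, the curves (2.2) satisfy Assumption 2 with $\kappa=32D$ and $r=2D+2$. Given the batch means and the single-mode polynomials, the algorithm then uses $\ell^{O(1)}N^{O(D^k)}$ arithmetic operations.*

The two theorems locate the attainable accuracy of each mode at every sample size. To state the threshold for recovery of the whole tensor, define
$$d^*=\inf\Big\{d\ge1:\min_jA_j(d)\ge\tfrac12\,8^{-k}\Big\},\qquad \nu^*=\max_{1\le d\le d^*}\frac{\prod_j\Gamma_j(d)}{d^{k-1}} .$$
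By (2.4), $d^*\le\max_jn_j$.

**Theorem 3 (Composition law).** *Let the cones be arbitrary, and let $L=(2D\ell)^{C_k}$.*

*(i) If $\nu\le c_kD^{-(k+1)}\nu^*$, every degree-$D$ estimator in (W) or (C) has $\mathbb E\|f-\mathcal M^*\|^2\ge\|\mathcal M^*\|^2/2$ at some admissible target.*

*(ii) If Assumption 1 holds and $\nu\ge L\nu^*$, Algorithm 1 returns $\langle u_j,\bar x_j\rangle^2\ge1/L$ for all $j$, with probability at least $0.99$.*

*(iii) Suppose $\nu\ge L\nu^*$ in (W). Let $\psi_j$ be any vector estimator with mean squared error at most $\epsilon_j$ on $K_j$ at precision $\nu/L$. With $O(\ell)$ further calls to each $\psi_j$, one obtains $\widehat{\mathcal M}$ such that, with probability at least $0.9$,*
$$\|\widehat{\mathcal M}-\mathcal M^*\|^2\le C_k\Big(\sum_j\epsilon_j+L/\nu\Big).$$

An oracle that knows all factors but $x_j$ still faces the vector problem at precision of order $\nu$. Part (iii) therefore gives the oracle rate, up to the factor $L$ in sample size. The mode structures enter the threshold through a product, and the final error through a sum.

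### 4.2 Testing radii and arbitrary priors

The lower bound can be applied without studying any polynomial. Consider testing $x=0$ against $x\in K_j$ in the vector problem, with type I error at most $e^{-d}$ and power at least $1/2$. Let $\tau_j(d)$ be the larger of $d$ and the infimum of the precisions at which this is possible. This is a squared minimax testing radius (Ingster and Suslina, 2003).

**Corollary 1.** *If $d\ge D^2$ and $\nu\le c_kD^{-(k+3)}d^{1-k}\prod_j\tau_j(d)$, every degree-$D$ estimator in (W) or (C) satisfies*
$$\sup_{\mathcal M^*}\frac{\mathbb E\|f-\mathcal M^*\|^2}{\|\mathcal M^*\|^2}\ge1-C_k\prod_j\frac d{\tau_j(d)} .$$

Information-theoretic lower bounds for vectors thus multiply into a computational lower bound for tensors. The same holds on average under any prescribed priors, such as Markov random fields or generative networks.

**Corollary 2.** *Let $x_j\sim\pi_j$ be independent, with arbitrary laws on the unit spheres. Let $a_j\gamma_j\ge1$ and $\eta<1/2$. Suppose every randomized unit-vector estimator $u$ based on $x_j+Z/\sqrt{\gamma_j}$ has $\mathbb P(\langle u,x_j\rangle^2\ge a_j)\le\eta$. If*
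$$\nu\prod_{l\ne j}a_l\le c_kD^{-(3k+1)}\gamma_j\qquad\text{for all }j,$$
*then every degree-$D$ estimator in (W) has Bayes risk at least $(1-2\eta)^k(1-C_k\prod_ja_j)$.*

In words, a point at which state evolution stalls by a margin polynomial in $D$ stops all degree-$D$ estimators, whatever the priors.

### 4.3 Heterogeneous-mode specializations

Fix a constant $C_0$. For integers $1\le s\le p$, say that a cone has *type* $(s,p)$ if two conditions hold.

- It contains all signed sums of $s$ distinct members of some orthonormal system of size $p$.
- There is a known orthonormal system of size at most $C_0p$ such that each vector in the cone has at least half of its squared norm on at most $C_0s$ members.

Section S.6 verifies the following examples. The third covers graph Laplacians, difference operators and autoregressive operators.

| Structure on a mode of length $n$ | Type |
|---|---|
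| None, or incoherence only | $(n,n)$ |
| At most $s$ nonzero entries | $(s,n)$ |
| $x^\top\Omega x\le\lambda\lVert x\rVert^2$, where $\Omega\succeq0$ has $p$ eigenvalues in $[0,\lambda]$ and at most $C_0p$ in $[0,2\lambda]$ | $(p,p)$ |
| At most $s$ nonzero entries and $x^\top\Omega x\le h^{-2}\lVert x\rVert^2$, where $\Omega$ is the Laplacian of a cubic $q$-dimensional grid, $h\ge1$ and $C_qh^q\le s\le n$ | $\asymp(s/h^q,\ n/h^q)$ |

**Corollary 3.** *Suppose mode $j$ has type $(s_j,p_j)$, and put*
$$\nu^\circ=\max\Big\{\prod_j\min(s_j,\sqrt{p_j}),\ \max_js_j\Big\}.$$
*The conclusion of Theorem 3(i) holds when $\nu\le c_kD^{-(3k+1)}\nu^\circ$. Parts (ii) and (iii) hold with $\nu^\circ$ in place of $\nu^*$ and with explicit routines. One may take $L=O(\ell^{C_k})$ in quasi-polynomial time, or $L=O(N^\varepsilon\ell^{C_k})$ in polynomial time for any fixed $\varepsilon>0$.*

In Corollary 3 the barrier sits at the first or the last level. In general it can sit strictly between them. Let $k=3$, and let each factor have at least a fraction $n^{-1/4}$ of its squared norm on the constant vector. Then $\Lambda(1)\le n^{3/4}$ and $\Lambda(d^*)=O(n)$, but the threshold is $n^{5/4}$ up to powers of $D\ell$ (Section S.6).

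## 5 Discussion

For a rank-one tensor, one curve per mode determines the computational threshold. A new structure therefore needs to be analyzed only once, as a vector problem, and can then be combined with any others.

The results have several limits.

- The lower bounds are unconditional for degree-$D$ estimators, but they are only evidence about other algorithms. Low-degree predictions can fail (Buhai et al., 2025), and Algorithm 1 is not itself a polynomial of degree $D$.
- For an arbitrary cone, the single-mode polynomials are shown to exist and are treated as precomputed.
- The completion lower bound uses a particular centered, bounded noise law.
- The lower bounds apply to every class containing our rank-one targets, but the algorithm is analyzed only at rank one. Higher ranks, and tensor fields whose factors drift along an index, remain open.

## Supplementary Material

### S.1 Single-mode lemmas

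For a polynomial map $F$ into a Euclidean space, put
$$|F|_{x,\gamma}^2=\sum_{t\ge0}\frac{\|\nabla^tF(x)\|^2}{t!\,\gamma^t}.$$
Gaussian smoothing is a degree-preserving bijection on polynomials. Hence there is a unique polynomial $F^\gamma$ with $\mathbb EF^\gamma(x+Z/\sqrt\gamma)=F(x)$ for all $x$. Its Hermite expansion gives
$$\mathbb E\|F^\gamma(x+Z/\sqrt\gamma)\|^2=|F|^2_{x,\gamma}.\tag{S.1}$$

The *jet* $J_\gamma F=(\nabla^tF/\sqrt{t!\gamma^t})_{t\ge0}$ satisfies $\|J_\gamma F(x)\|=|F|_{x,\gamma}$. If $\deg F\le D$, the binomial theorem gives
$$|J_\gamma F|^2_{x,\gamma'}=\sum_t\Big(1+\frac\gamma{\gamma'}\Big)^t\frac{\|\nabla^tF(x)\|^2}{t!\,\gamma^t}\le\Big(1+\frac\gamma{\gamma'}\Big)^D|F|^2_{x,\gamma}.\tag{S.2}$$
If $F$ is a matrix with $n$ columns, we stack its jet into a matrix with $n$ columns. For a fixed vector $v$ we have $(J_\gamma F)v=J_\gamma(Fv)$, so
$$\|J_\gamma F(x)v\|^2=\mathbb E\|F^\gamma(x+Z/\sqrt\gamma)v\|^2.\tag{S.3}$$

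Finally, let $u$ be drawn from $\rho$. Markov's inequality for the norm and the Gaussian density bound for the inner product give
$$\mathbb P\big(\langle u,\bar x\rangle^2\ge\delta^3\,\bar x^\top\rho\bar x\big)\ge1-2\delta.\tag{S.4}$$
We drop the index $j$ in the rest of this section.

**Lemma S.1.** *The function $\alpha$ is nondecreasing. The functions $\Gamma$ and $A$ are continuous and nondecreasing, and (2.4) holds. Moreover, $\alpha(2\Gamma(d))\ge A(d)$ and $\alpha(\Gamma(d)/2)<2A(d)$.*

*Proof.* For $\gamma'>\gamma$, write $Y=Y'+\zeta$ with $Y'$ of precision $\gamma'$ and $\zeta$ an independent Gaussian. Expand $g(Y'+\zeta)$ in orthonormal polynomials of $\zeta$ and stack the coefficients. This gives a polynomial in $Y'$ with the same ratio in (2.1), so $\alpha$ is nondecreasing.

It follows that $\Gamma(d)\le\Gamma(\lambda d)\le\lambda\Gamma(d)$ for $\lambda\ge1$, which gives monotonicity and continuity. The last two inequalities follow from (2.2) and the monotonicity of $\alpha$. Finally, $\alpha\le1$, while $g(y)=y^\top$ gives $\alpha(\gamma)\ge\gamma/(\gamma+n)$. These imply (2.4). ∎

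**Lemma S.2.** *Fix $g$, $\gamma$ and $\delta\in(0,1/2)$, and let $\beta(x)$ be the ratio in (2.1). There is a map from $D$ vectors to a density matrix with the following property. If the vectors are independent with mean $x$ and covariance at most $\delta I/(16D\gamma)$, the overlap is at least $\beta(x)/9$ with probability at least $1-\delta$.*

*Proof.* Write $g=F^\gamma$, $J=J_\gamma F$ and $\gamma'=16D\gamma/\delta$. By (S.1) and (S.3), $\|J(x)\bar x\|^2=\beta(x)\|J(x)\|^2$.

Let $\widehat J$ be the symmetric multi-affine function of $D$ vectors that equals $J$ on the diagonal. With $(D)_t=D!/(D-t)!$,
$$\widehat J(x+z_1,\dots,x+z_D)=\sum_{S\subseteq[D]}\frac{\nabla^{|S|}J(x)[z_i:i\in S]}{(D)_{|S|}} .$$
For independent centered $z_i$ the terms are orthogonal. Since $\binom Dt/(D)_t^2\le1/t!$, (S.2) gives
$$\mathbb E\|\widehat J-J(x)\|^2\le\{(1+\gamma/\gamma')^D-1\}\|J(x)\|^2\le(\delta/8)\|J(x)\|^2 .$$
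The same bound holds with $\widehat J\bar x$ and $J(x)\bar x$ in place of $\widehat J$ and $J(x)$. With probability at least $1-\delta$, both relative errors are at most $1/2$. Output $\widehat J^\top\widehat J/\|\widehat J\|^2$, or $I/n$ if $\widehat J=0$. ∎

**Lemma S.3.** *For $r=2D+2$, there is a symmetric order-$r$ tensor $P$ of norm one with $P[\bar x^r]\ge\{16D\,\Gamma(1)\}^{-r/2}$ on $K$.*

*Proof.* Let $H$ be the point of least norm in the convex hull of $\{\bar x^{\otimes r}:x\in K\}$. Write $H=\mathbb E_\pi x^{\otimes r}$, with $\pi$ supported on unit vectors of $K$. Contracting the indices of $H$ in pairs gives one, so $H\ne0$.

Put $w=\|H\|^{-2/r}$ and $P=H/\|H\|$. Minimality gives $P[\bar x^r]\ge\|H\|=w^{-r/2}$ on $K$. It remains to show that $w\le16D\,\Gamma(1)$.

For $t\le r$ and independent $x,x'\sim\pi$, Jensen's inequality gives
$$\|\mathbb E_\pi x^{\otimes t}\|^2=\mathbb E\langle x,x'\rangle^t\le w^{-t}.$$
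Take $\gamma=w/(16D)$, $\zeta=Z/\sqrt\gamma$, and any $g$ in (2.1), scaled so that $\mathbb E\|g(\zeta)\|^2=1$. By (S.1), $\mathbb E\|\nabla^sg(\zeta)\|^2\le(D\gamma)^s$. By Leibniz's rule and Cauchy–Schwarz, both $\mathbb E\nabla^t(g^\top g)(\zeta)$ and $\mathbb E\nabla^t\|g\|^2(\zeta)$ have norm at most $(4D\gamma)^{t/2}=2^{-t}w^{t/2}$.

Expand around $x=0$, where only orders $t\le2D$ occur, and average over $\pi$. This yields
$$\mathbb E\|g(x+\zeta)x\|^2\le e^{1/2}/w,\qquad \mathbb E\|g(x+\zeta)\|^2\ge2-e^{1/2}.$$
Hence $\alpha(\gamma)\le5/w$ and $\gamma\alpha(\gamma)<1$. Therefore $\Gamma(1)\ge\gamma$. ∎

The next lemma uses duality as in the minimax proof of the hard-core lemma (Impagliazzo, 1995).

**Lemma S.4.** *Fix $a$ and $\gamma$, and put $\phi_g(x)=\mathbb E\|g(Y)x\|^2-a\|x\|^2\,\mathbb E\|g(Y)\|^2$. Let $\mathcal P$ be a convex, weakly closed set of probability measures on $K$. If each $g$ of degree at most $D$ has $\int\phi_g\,d\pi\le0$ for some $\pi\in\mathcal P$, then one $\pi\in\mathcal P$ works for all such $g$.*

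*Proof.* The function $\phi_g$ is linear in the matrix $\sum_ic_ic_i^\top$, where $c_i$ is the coefficient vector of row $i$ of $g$. After normalizing the trace, these matrices range over all density matrices of a fixed finite size. The integral is thus a continuous bilinear function on a product of compact convex sets. The minimax theorem exchanges the maximum over $g$ and the minimum over $\pi$. ∎

### S.2 Proof of Theorem 1

We use only one property of the experiments, a form of the inequality of Bhattacharyya (1946).

**Lemma S.5.** *For a degree-$D$ estimator $f$ in (W) or (C), the mean $F(\mathcal M)=\mathbb E_{\mathcal M}f$ is a polynomial of degree at most $D$. At every admissible $\mathcal M$, $\mathbb E_{\mathcal M}\|f\|^2\ge|F|^2_{\mathcal M,2\nu}$.*

*Proof.* In (W) this follows from (S.1). In (C), let $\mathcal U_i=y_i\mathcal E_{\xi_i}/(4B^2)$, where $\mathcal E_\xi$ is a canonical basis tensor. The likelihood ratio with respect to $\mathcal M=0$ is $\prod_i(1+\langle\mathcal U_i,\mathcal M\rangle)$. Hence $\deg F\le D$.

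The scores $S_i=\mathcal U_i/(1+\langle\mathcal U_i,\mathcal M\rangle)$ are independent and centered under $\mathcal M$. Their covariance is at most $2I/\sigma^2$, because $|\langle\mathcal U_i,\mathcal M\rangle|\le1/2$. Treating one coordinate of $f$ at a time, put
$$V_t=\sum_{i_1,\dots,i_t\text{ distinct}}\nabla^tF(\mathcal M)[S_{i_1},\dots,S_{i_t}].$$
The $V_t$ are orthogonal, and $\mathbb EV_t^2\le t!(2\nu)^t\|\nabla^tF\|^2$. Differentiating the likelihood gives $\mathbb E[fV_t]=\|\nabla^tF\|^2$. Bessel's inequality completes the proof. ∎

The next proposition is the central step. It shows that the mean of a tensor estimator can be estimated without bias from $k$ noisy vectors, with no increase in second moment.

**Proposition S.1.** *Let $x_j\sim\pi_j$ be independent, and let $Y_j=x_j+Z_j/\sqrt{\gamma_j}$. Suppose that, for every $j$ and every matrix polynomial $g$ of degree at most $D$,*
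$$\mathbb E\|g(Y_j)x_j\|^2\le a_j\,\mathbb E\|g(Y_j)\|^2.\tag{S.5}$$
*Put $b_j=2a_j+2D/\gamma_j$ and $\theta=\sum_j\gamma_j^{-1}\prod_{l\ne j}b_l$, and assume $2D^2\theta\nu\le1$. Then every degree-$D$ estimator in (W) or (C) has*
$$\mathbb E\|f-\mathcal M^*\|^2\ge\mathbb E\|\mathcal M^*\|^2-\prod_ja_j .$$
*In (W), also $\mathbb E\|g(\mathcal Y)x_j\|^2\le e\,a_j\,\mathbb E\|g(\mathcal Y)\|^2$ whenever $\deg g\le D$.*

*Proof.* For a polynomial $\Phi(x_1,\dots,x_k)$, let $\Phi^\gamma(Y_1,\dots,Y_k)$ be its unbiased polynomial estimator. By (S.1),
$$\|\Phi\|_\star^2:=\mathbb E\|\Phi^\gamma\|^2=\sum_{t_1,\dots,t_k}\frac{\mathbb E\|\nabla_1^{t_1}\cdots\nabla_k^{t_k}\Phi\|^2}{\prod_jt_j!\,\gamma_j^{t_j}} .\tag{S.6}$$
By independence, this is the Hilbert tensor product of the single-mode norms. An operator bound proved for one mode therefore remains valid when the other variables and further output indices are present.

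*Step 1: contraction.* Let $G$ be a matrix polynomial in $x_j$ of degree at most $D-1$. The derivative $\nabla^t\{G(x_j)x_j\}$ equals $\{\nabla^tG(x_j)\}x_j$ plus $t$ rearrangements of $\nabla^{t-1}G(x_j)$.

By (S.3) and (S.5), the first terms have total weighted squared norm at most $a_j\|G\|_\star^2$. The others have at most
$$\sum_{t=1}^D\frac{t^2\,\mathbb E\|\nabla^{t-1}G\|^2}{t!\,\gamma_j^t}\le\frac D{\gamma_j}\|G\|_\star^2 .$$
Consequently,
$$\|G\,x_j\|_\star^2\le b_j\|G\|_\star^2.\tag{S.7}$$

*Step 2: induction on derivatives.* Comparing terms in (S.6) gives
$$\|\Phi\|_\star^2\le\mathbb E\|\Phi\|^2+\sum_j\gamma_j^{-1}\|\nabla_j\Phi\|_\star^2 .$$
Let $F$ be a polynomial of degree at most $D$ on tensors, and put $\Phi_t=(\nabla^tF)(x_1\otimes\cdots\otimes x_k)$. By the chain rule, $\nabla_j\Phi_t$ is $\Phi_{t+1}$ contracted once with each $x_l$, $l\ne j$. The degree of $\Phi_{t+1}$ in each $x_l$ is at most $D-1$. Applying (S.7) in these $k-1$ modes gives
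$$\|\Phi_t\|_\star^2\le\mathbb E\|\nabla^tF(\mathcal M^*)\|^2+\theta\|\Phi_{t+1}\|_\star^2 .$$
Now $\Phi_{D+1}=0$, and $\theta^t\le1/\{t!(2D\nu)^t\}$ for $t\le D$. Hence
$$\|\Phi_0\|_\star^2\le\sum_{t=0}^D\theta^t\,\mathbb E\|\nabla^tF(\mathcal M^*)\|^2\le\mathbb E|F|^2_{\mathcal M^*,2D\nu}.\tag{S.8}$$

*Step 3: conclusion.* Let $F$ be the mean of $f$. Apply Jensen's inequality, then (S.5) in every mode, then (S.8) and Lemma S.5:
$$(\mathbb E\langle f,\mathcal M^*\rangle)^2\le\mathbb E\langle\Phi_0^\gamma,x_1\otimes\cdots\otimes x_k\rangle^2\le\Big(\prod_ja_j\Big)\|\Phi_0\|_\star^2\le\Big(\prod_ja_j\Big)\mathbb E\|f\|^2 .$$
Expanding $\|f-\mathcal M^*\|^2$ proves the first claim.

For the second, write $g=G^\nu$ and take $F=J_\nu G$. By (S.3), Jensen's inequality and (S.5),
$$\mathbb E\|g(\mathcal Y)x_j\|^2=\mathbb E\|F(\mathcal M^*)x_j\|^2\le a_j\|\Phi_0\|_\star^2 .$$
By (S.8), (S.2) and (S.1), $\|\Phi_0\|_\star^2\le e\,\mathbb E\|g(\mathcal Y)\|^2$. ∎

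To prove Theorem 1, take $\gamma_j=\Gamma_j(d)/2$, so that $\alpha_j(\gamma_j)<2A_j(d)$. Apply Lemma S.4 with $a=2A_j(d)$ and with $\mathcal P$ the set of all probability measures on $K_j$. Since $\|x_j\|\le2$, the resulting prior satisfies (S.5) with $a_j=8A_j(d)$. Then $b_j\le20DA_j(d)$ and $\theta\le2k(20D)^{k-1}/\Lambda(d)$, so Proposition S.1 applies. ∎

### S.3 Proof of Theorem 2

We first check Assumption 2 for the curves (2.2). Part (a) is Lemma S.3. For part (b), take $\gamma=2\Gamma_j(d)$, choose $g$ with ratio at least $A_j(d)/2$ on $K_j$, and apply Lemma S.2.

Only the Gram matrix of the coefficients of $g$ matters, so $N^{O(D)}$ rows suffice. The form $Q$ has $N^{\bar t}$ entries, with $\bar t\le2(2D+2)^k$. This gives the operation count.

Now let Assumption 2 hold for general curves. Put
$$w_j=2\kappa\Gamma_j(1),\qquad W=\prod_jw_j=(2\kappa)^k\Lambda(1),\qquad M=\kappa\max\{32r^k\delta^{-5},|\mathbb B|\}.$$
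Since $\Lambda(d)\ge d$, we have $d\le\nu$ and $m\ge L$. For $C_k$ large enough, $m\ge R$ and
$$\nu_0\ge64r^kW\delta^{-6},\qquad \nu_0\ge8\kappa\delta^{-1}(M/\delta^3)^{k-1}\sup_{d'\le d}\Lambda(d').\tag{S.9}$$

*Step 1: the preconditioner.* The iterates (3.2) do not change if the data and the added noise are divided by $\|\mathcal M^*\|\ge1$. That division only increases $\nu_0$. In Steps 1 and 2 we may therefore take all $x_j$ to be unit vectors.

Let $t_j$ maximize $w_j^{t/2}\|P_j[x_j^t]\|$ over $0\le t\le r_j$. The value is one at $t=0$ and exceeds one at $t=r_j$, so $t_j\ge1$. We analyze the run with this $t$. Maximality gives
$$\|P_j[x_j^{t_j-s}]\|\le w_j^{s/2}\|P_j[x_j^{t_j}]\|,\qquad 0\le s\le t_j .$$
By Cauchy–Schwarz, inserting $x_j$ in all but $s$ slots of $Q_j$ leaves a tensor of norm at most $w_j^{s/2}Q_j[x_j,\dots,x_j]$. This holds whichever slots are left free.

Put $Q_0=Q[\mathcal M^*,\dots,\mathcal M^*]>0$. For $I\subseteq[k]$, let $\mathcal G_I$ be $\mathcal G$ contracted with every $x_l$, $l\notin I$. Expand (3.1) according to the set $S$ of slots that receive noise. The terms are orthogonal, and the term $S$ of $\mathcal G_I$ has second moment at most $Q_0^2(W/\nu_0)^{|S|}\prod_{l\in I}w_l$. By (S.9), $(1+W/\nu_0)^{\bar t}\le1+2\delta$. Therefore
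$$\mathbb E\mathcal G_\emptyset=Q_0,\qquad \operatorname{Var}\mathcal G_\emptyset\le2\delta Q_0^2,\qquad \mathbb E\|\mathcal G_I\|^2\le2Q_0^2\prod_{l\in I}w_l .$$

Fix $j$, and write $x=x_j$, $y=\bigotimes_{l\ne j}x_l$ and $G=\mathcal G_{(j)}/\mathcal G_\emptyset$. By the inequalities of Chebyshev and Markov, with probability at least $1-12\delta$ we have $\mathcal G_\emptyset\ge Q_0/2$ and
$$x^\top Gy=1,\qquad\|Gy\|^2\le4w_j/\delta,\qquad\|G\|^2\le4W/\delta.\tag{S.10}$$

*Step 2: power steps.* Condition on (S.10) and on the current iterate $u$, and put $\chi=\langle u,x\rangle$. Up to scale, the next iterate is $v=G(\chi y+z)$. Here $z$ is centered, has covariance at most $2I/\nu_0$, and contains the independent summand $Z/\sqrt{\nu_0}$. Thus $\langle v,x\rangle=\chi+\langle G^\top x,z\rangle$. Let $s^2=\|G^\top x\|^2/\nu_0$.

- If $s^2\le\delta\chi^2$, Chebyshev's inequality gives $|\langle v,x\rangle|\ge|\chi|/2$ with probability at least $1-8\delta$.
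- Otherwise, $\langle v,x\rangle$ has density at most $1/(\sqrt{2\pi}s)$. Then $|\langle v,x\rangle|\ge\delta^2|\chi|$ with probability at least $1-\delta$.

By Markov's inequality and (S.10), with probability at least $1-\delta$,
$$\|v\|^2\le8\chi^2w_j/\delta+16W/(\delta^2\nu_0).$$
So with probability at least $1-9\delta$, the new inner product $\chi'$ satisfies
$$\chi'^2\ge\min\Big\{\frac{\delta^5}{16w_j},\ \frac{\delta^6\nu_0}{32W}\chi^2\Big\}\ge\min\Big\{\frac{\delta^5}{16w_j},\ 2\chi^2\Big\}.$$
By (S.4), the starting point has $\chi^2\ge\delta^3/n_j$ with probability at least $1-2\delta$. After $\ell$ successful steps, $\chi^2\ge\delta^5/(16w_j)$. Averaging over at most $r^k$ choices of $t$ leaves $\rho_j$ with overlap at least $A_j(1)/M$.

*Step 3: doubling.* Put $d_i=\min(2^i,d)$, and suppose every $\rho_l$ has overlap at least $A_l(d_i)/M$. By (S.4), with probability at least $1-2k\delta$, all draws satisfy $\langle u_l,\bar x_l\rangle^2\ge\delta^3A_l(d_i)/M$.

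Given the draws, the contracted vectors for mode $j$ are independent, with covariance at most $I/\nu_0$ and mean $\mu\bar x_j$ for some $|\mu|\le2^k$. By (2.5) and (S.9),
$$\nu_0\mu^2\ge\Big(\frac{\delta^3}M\Big)^{k-1}\frac{\nu_0\Gamma_j(d_i)}{\Lambda(d_i)}\ge\frac{4\kappa\Gamma_j(d_{i+1})}\delta .$$
In particular $|\mu|\ge2^{-\ell}$, so some $b\in\mathbb B$ has $b\le|\mu|<2b$. After division by this $b$, the mean lies in $K_j$ and the covariance is at most $\delta I/\{\kappa\Gamma_j(d_{i+1})\}$.

With probability at least $1-\delta$, the corresponding output has overlap at least $A_j(d_{i+1})/\kappa$. The other outputs are positive semidefinite, so the average has overlap at least $A_j(d_{i+1})/M$. The induction thus continues with the same $M$.

The final draw loses a factor $\delta^3$ by (S.4), and $M/\delta^3\le L$. The total failure probability is $O(k\ell\delta)$, which is at most $0.01$ for small $c_k$. ∎

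### S.4 Proof of Theorem 3

(i) If $d^*=1$, then $\nu^*\le(2\cdot8^k)^k$, and for small $c_k$ no $\nu\ge1$ meets the hypothesis. Otherwise, continuity and monotonicity give $8^k\prod_jA_j(d)\le1/2$ for all $d\le d^*$. Apply Theorem 1 at the maximizing level, and use $\|\mathcal M^*\|\ge1$.

(ii) Apply Theorem 2 with $d=d^*$.

(iii) Split the data into three parts. Theorem 2 applied to the first part gives $\langle u_j,\bar x_j\rangle^2\ge1/L_1$, where $L_1$ is a power of $2D\ell$. Contract the mean of the second part with $u_l$, $l\ne j$. The result is $\mu\bar x_j$ plus isotropic Gaussian noise of known variance at most $6/\nu$, where $\mu^2\ge L_1^{1-k}$.

Take $L\ge24L_1^{k-1}$. For each $b\in\mathbb B$, divide by $b$, add noise to reach variance $L/\nu$ if this is possible, and apply $\psi_j$. Let $V_j$ be the span of the outputs. The value with $b\le|\mu|<2b$ is admissible and puts the mean in $K_j$. Hence $\mathbb E\operatorname{dist}(\bar x_j,V_j)^2\le\epsilon_j$.

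Let $\widehat{\mathcal M}$ be the projection of the mean of the third part onto $\bigotimes_jV_j$. Given success of the first stage,
$$\mathbb E\|\widehat{\mathcal M}-\mathcal M^*\|^2\le4^k\sum_j\epsilon_j+6|\mathbb B|^k/\nu .$$
Markov's inequality finishes the proof. ∎

### S.5 Proofs of Corollaries 1 and 2

A Gaussian observation can be split into independent copies whose precisions sum to its own. Lemma S.2 and (S.4) with $\delta=0.1$ therefore give the following fact.

(F) For each $g$ and $\gamma$, an observation of precision $160D^2\gamma$ yields a unit vector $u$ with $\langle u,\bar x\rangle^2\ge\beta(x)/9000$, with probability at least $0.7$.

*Corollary 1.* Put $d_0=d/D^2$ and $\gamma=2\Gamma_j(d_0)$. Apply (F) to a $g$ with $\beta\ge A_j(d_0)/2$ on $K_j$. Take one more copy $Y'$, of precision $\gamma'=CD^2\Gamma_j(d_0)$.

Given $u$, the statistic $\sqrt{\gamma'}\langle u,Y'\rangle$ is Gaussian with unit variance. Its mean is zero under the null. Under the alternative, its squared mean is at least $Cd/18000$ with probability at least $0.7$. For large $C$, rejecting when its absolute value exceeds $\sqrt{2d}$ gives the required test.

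Hence $\tau_j(d)\le C'D^2\Gamma_j(d_0)$, that is, $A_j(d_0)\le C'd/\tau_j(d)$. It follows that $\Lambda(d_0)\ge c_kD^{-2}d^{1-k}\prod_j\tau_j(d)$. Apply Theorem 1 at level $d_0$. ∎

*Corollary 2.* Take $\mathcal C_j=\mathbb R^{n_j}$ and work at precision $\gamma_j'=\gamma_j/(160D^2)$. By (F) and the hypothesis, for each $g$ the set $\{\beta>9000a_j\}$ has $\pi_j$-mass at most $2\eta$. Conditioning on its complement gives a member of
$$\mathcal P_j=\{\pi':\pi'\le\pi_j/(1-2\eta)\}.$$
Lemma S.4 then yields $\pi_j'\in\mathcal P_j$ satisfying (S.5) with constant $9000a_j$.

In Proposition S.1 we now have $b_j\le CD^3a_j$ and $\theta\le C_kD^{3k-1}\max_j\gamma_j^{-1}\prod_{l\ne j}a_l$. So the risk under $\bigotimes_j\pi_j'$ is at least $1-C_k\prod_ja_j$. Finally, $\bigotimes_j\pi_j\ge(1-2\eta)^k\bigotimes_j\pi_j'$. ∎

### S.6 Proofs for Section 4.3

*Lower bound in Corollary 3.* For a prior on unit vectors, Cauchy–Schwarz bounds the squared average power of a test with type I error $e^{-d}$ by $e^{-d}\,\mathbb Ee^{\gamma\langle x,x'\rangle}$.

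Let $x$ be a normalized signed sum, with uniform signs and a uniform support $S$ of size $s$. Convex functions of a hypergeometric count have expectation at most that of the matching binomial count (Hoeffding, 1963). So for $\gamma\le s$,
$$\mathbb Ee^{\gamma\langle x,x'\rangle}=\mathbb E\cosh(\gamma/s)^{|S\cap S'|}\le\Big\{1+\frac sp\cdot\frac{\gamma^2}{s^2}\Big\}^s\le e^{\gamma^2/p}.$$
Thus $\tau_j(d)\ge\min(s_j,\sqrt{p_jd/2})$ for $d\ge3$. Write $\omega_j=\min(s_j,\sqrt{p_j})$, and apply Corollary 1 at two levels.

- At $d=3D^2$ we have $\tau_j\ge\omega_j$. This gives the claim for $\nu\le c_kD^{-(3k+1)}\prod_j\omega_j$, provided $\prod_j\omega_j\ge C_kD^{2k}$.
- At $d=\varepsilon_0\max_js_j$, one ratio $d/\tau_j$ is at most $\sqrt{2\varepsilon_0}$ and the others are at most one. For a small constant $\varepsilon_0$, this gives the claim for $\nu\le c_kD^{-(k+3)}\max_js_j$, provided $d\ge3D^2$.

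If a proviso fails, the corresponding range contains no $\nu\ge1$ once $c_k$ is small.

*Upper bound in Corollary 3.* We verify Assumption 2 for $\Gamma(d)=d+\min(s,\sqrt{pd})$, an even $r$, and $\kappa=C(N^{1/r}+\log2N)$, where $C$ depends on $C_0$. Let $(e_i)$ be the known system, and let $\Pi$ project onto its span.

For (a), take $P=\Pi/\|\Pi\|$ if $\sqrt p\le s$. Then $P[\bar x^2]\ge(4C_0p)^{-1/2}$. Otherwise take $P\propto\sum_ie_i^{\otimes r}$, for which $P[\bar x^r]\ge(C_0p)^{-1/2}(2C_0s)^{-r/2}$.

For (b), first suppose $s\le\sqrt{pd}$. With probability at least $1-\delta$, coordinatewise medians of $O(\log(C_0p/\delta))$ inputs estimate all $\langle x,e_i\rangle$ within $2/\sqrt{\kappa s}$. Keep the $\lfloor C_0s\rfloor$ estimates of largest magnitude and normalize. The resulting $u$ has
$$\langle u,x\rangle\ge\|x\|/\sqrt2-4\sqrt{C_0/\kappa}\ge\|x\|/2 .$$
If instead $s>\sqrt{pd}$, let $v$ be $\Pi$ applied to one input, and put $u=\bar v$. With probability at least $1-\delta$, we have $\langle v,\bar x\rangle\ge1/4$ and $\|v\|^2\le8+p/\Gamma(d)\le9\Gamma(d)/d$. In both cases $uu^\top$ has the required overlap.

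At $d=\max_js_j$, every $A_j(d)$ is at least $1/2$. For $d\le\max_js_j$, use
$$\Gamma_j(d)\le2\max\{d,\ \min(s_j,\sqrt d\,\omega_j)\}.$$
If the second entry is the larger one for at least two modes, then $\Lambda(d)\le2^k\prod_j\omega_j$. Otherwise $\Lambda(d)\le2^k\max_js_j$. Now apply Theorem 2 and the argument of Section S.4, with $r\asymp\log2N$ or with $r$ a large constant. ∎

*The table.* The first two rows are immediate. The third follows from Markov's inequality in the eigenbasis of $\Omega$.

For the fourth row, pack the grid with disjoint cubes of side $\asymp h$. On each cube place a product of sine functions that vanishes on its boundary. If the side is a large enough multiple of $h$, all combinations of these bumps have Rayleigh quotient at most $h^{-2}$. There are $\asymp n/h^q$ bumps, and $\asymp s/h^q$ of them fit in the sparsity budget. This gives the first condition.

For the second condition, partition the grid into boxes with sides in $[h/4,h]$, and let $\Pi$ project onto their indicators. Each box has spectral gap at least $4/h^2$, so $\|x-\Pi x\|^2\le\|x\|^2/4$. By Cauchy–Schwarz, boxes in which fewer than a quarter of the entries are nonzero contribute at most $\|x\|^2/4$ to $\|\Pi x\|^2$. The remaining $O(s/h^q)$ normalized indicators carry at least half of the squared norm.

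*The interior barrier.* Let $\beta=n^{-1/4}$, and let $e_0$ be the constant unit vector. The choice $g=e_0^\top$ gives $\Gamma_j(d)\le d/\beta$. Together with (2.4), this gives $\Lambda(1)\le\beta^{-3}$ and $\Lambda(d)\le4n/\beta$ for $d\le n$. Also $\Lambda(d^*)=O(d^*)=O(n)$.

Conversely, let $x=\sqrt\beta\,e_0+\sqrt{1-\beta}\,z$, where $z$ is a normalized random sign vector in an orthonormal basis of $e_0^\perp$. Then
$$\mathbb Ee^{\gamma\langle x,x'\rangle}\le\exp\{\gamma\beta+\gamma^2/(2n-2)\}.$$
For large $n$ and $d=n\beta^2$, this gives $\tau_j(d)\ge n\beta/4$. Corollary 1 then yields hardness for $\nu\le cD^{-6}n/\beta$ whenever $D\le n^{1/4}$. The two bounds meet at $n/\beta=n^{5/4}$. ∎
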